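# Margin Maximization in Weight Space via Noise Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with Gaussian noise on the weights is usually analyzed by expanding the loss to second order in the noise level $\sigma$. We determine what the method selects in classification at fixed $\sigma$, with no expansion. Consider a bias-free ReLU network with at least three layers and the logistic loss. We prove that, in the late phase of training, noise-injected SGD converges in direction to a KKT point of the *weight-space margin*: the distance from the weights to the nearest network that misclassifies a training point. This margin does not depend on $\sigma$, and it differs from the output margin that governs noiseless training. For fully connected networks it equals the all-layer margin of Wei and Ma. The result follows from a general theorem that needs neither homogeneity nor smoothness. For deep linear networks the limit is a global maximizer, and on some distributions arbitrarily small noise lowers the limiting test error from at least $1/4$ to zero. These results answer a question left open by Orvieto, Raj, Kersting and Bach.

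## 1 Introduction

A simple way to regularize a network is to evaluate each gradient at a randomly perturbed copy of the weights. Orvieto et al. (2023) showed that, for small noise, this acts like a penalty on the Jacobian of the model. They identified the penalty for several least-squares models and observed better test accuracy for deep classifiers. For classification they could only conjecture which solution is selected, and they left the study of the regularizer in deep networks open.

Classification is harder because the weights diverge once the data are separated. The loss of a typical perturbed network then becomes extremely small, and the expected loss can be dominated by rare perturbations whose size is comparable to that of the weights. A Taylor expansion in the noise does not see these events. We ask three questions:

1. Does noise-injected SGD converge at a fixed noise level, and to what?
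2. In deep networks, is the limit a small correction to the noiseless one?
3. Can the difference be proved to matter for generalization?

Our contributions answer them in turn.

1. In Section 2 we associate a margin with a general architecture. We prove that, once this margin becomes a fixed fraction of a large weight norm, the limit directions of the stochastic algorithm are KKT points of the margin with high probability. Biases, skip connections, normalization and attention are allowed. For semialgebraic networks the direction itself converges.
2. In Section 3 we compute the margin of homogeneous networks. With two layers it deforms the output margin continuously in $\sigma$. With three or more layers it is the distance to the nearest misclassifying network, for *every* $\sigma>0$. For small noise and small steps, the hypothesis used in the noiseless theory suffices to reach this limit.
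3. In Section 4 we show that every KKT point of a deep linear network is globally optimal. This gives an unbounded gap in sample size between noisy and noiseless training. It also gives a counterexample to the conjecture in Section 2.2 of Orvieto et al. (2023).

### 1.1 Related work

**Small noise and flatness.** Near a set of interpolating solutions, weight noise (Orvieto et al., 2022, 2023) and label noise (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022) penalize the trace of the Hessian. This penalty favors low-rank solutions in matrix problems (Ding et al., 2024; Gatmiry et al., 2023), but does not always imply generalization in ReLU networks (Wen et al., 2023). Those analyses are local. The margin found here depends on networks far from the current one, possibly with other activation patterns.

**Implicit bias in classification.** Noiseless gradient methods are biased toward the output margin (Soudry et al., 2018). For homogeneous networks, Lyu and Li (2020) proved that limit directions are KKT points, and Ji and Telgarsky (2020) proved that gradient flow converges in direction. Schechtman and Schreuder (2025) characterized the limit directions of SGD. Cai et al. (2025) treated nearly homogeneous networks, a class that excludes normalization and softmax. With perturbed weights, the limit results we know concern linear models (Wenger et al., 2025) and sharpness-aware minimization on diagonal linear networks (Moon et al., 2026).

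**Robustness to weight perturbations.** Wei and Ma (2020) introduced the all-layer margin. They used it to prove generalization bounds without exponential dependence on depth, and tested an adversarial procedure designed to increase it. We are not aware of an earlier proof that a training algorithm converges to stationary points of this margin.

**Tools.** The link between Gaussian smoothing and Moreau envelopes is an instance of Laplace's method (Chaudhari et al., 2018; Tibshirani et al., 2025). We compare the iterates with a differential inclusion, following Benaïm et al. (2005) and Davis et al. (2020). Schechtman and Schreuder (2025) applied this approach to normalized weights. The length estimate is Łojasiewicz's, and Appendix C adapts the monotonicity argument of Lyu and Li (2020).

## 2 General models

Let $\Phi:\mathbb R^m\to\mathbb R^n$ map the weights to the predictions on inputs $x_1,\dots,x_n$, with labels $y_i\in\{-1,1\}$. Write
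$$q_i(w)=y_i\Phi_i(w),\qquad q=\min_i q_i,\qquad R(w)=\frac1n\sum_{i=1}^n\ell(q_i(w)),\qquad \ell(t)=\log(1+e^{-t}).$$
Thus $q$ is the output margin. We assume throughout:

**(A)** The $q_i$ are locally Lipschitz and definable in a common o-minimal structure on the real field. For some $\kappa\ge1$ and $C$, we have $\|\nabla q_i(v)\|\le C(1+\|v\|)^\kappa$ almost everywhere.

This holds for networks built from affine and convolutional layers, ReLU, max-pooling, skip connections, and layer normalization with a positive stabilizing constant. All of these are *semialgebraic*. It still holds if softmax, tanh or GELU is added (Wilkie, 1999). See van den Dries (1998) for o-minimality.

### 2.1 Gaussian perturbations and the algorithm

Fix $\sigma>0$ and let $R_\sigma(w)=\mathbb E[R(w+\sigma\varepsilon)]$ with $\varepsilon\sim N(0,I)$. Noise-injected SGD is
$$w_{k+1}=w_k-\eta_k\nabla R_{B_k}(w_k+\sigma\varepsilon_k),\qquad \eta_k=\min\{\bar\eta_k,\ A(1+\|w_k\|)^{-2\kappa}\}.\tag{1}$$
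Here $R_{B_k}$ is the average loss on a uniformly random mini-batch of any fixed size between $1$ and $n$. All batches and Gaussian vectors $\varepsilon_k$ are independent, so the gradient exists almost surely.

The constant $A>0$ is arbitrary. The $\bar\eta_k>0$ are deterministic with $\sum_k\bar\eta_k=\infty$, and may be constant. The cap on $\eta_k$ is there because one misclassifying draw can produce a gradient much larger than $w_k$.

### 2.2 An asymptotically equivalent margin problem

A perturbed point $v$ has density proportional to $e^{-\|v-w\|^2/(2\sigma^2)}$, and its loss is roughly $e^{-q(v)_+}$. This suggests defining
$$d_\sigma(w)^2=\min_v\big\{\|w-v\|^2+2\sigma^2q(v)_+\big\},\qquad \rho_\sigma(w)=\lim_{\lambda\to\infty}\frac{d_\sigma(\lambda w)}{\lambda}.\tag{2}$$
Note that $d_\sigma(w)$ is the distance from $(w,0)$ to the set $\mathcal C=\{(v,t)\in\mathbb R^{m+1}:2\sigma^2q(v)\le t^2\}$. Let $\mathcal K$ be the cone of all limits of $z_j/\lambda_j$ with $z_j\in\mathcal C$ and $\lambda_j\to\infty$. We call the model *$M$-homogeneous* if $\Phi(\lambda w)=\lambda^M\Phi(w)$ for all $\lambda>0$.

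**Proposition 1.** *The limit in (2) exists and equals the distance from $(w,0)$ to $\mathcal K$. As $\|w\|\to\infty$,*
$$-2\sigma^2\log R_\sigma(w)=\rho_\sigma(w)^2+o(\|w\|^2).\tag{3}$$
*Moreover:*

*(a) If the model is $M$-homogeneous with $M>2$, then $\mathcal K=\{q\le0\}\times\mathbb R$. For every $\sigma>0$, $\rho_\sigma$ is then the weight-space margin*
$$\rho(w)=\min\{\|w-v\|:\ y_i\Phi_i(v)\le0\text{ for some }i\}.$$

*(b) If the model is 2-homogeneous, then $\rho_\sigma=d_\sigma$.*

*(c) In general, $\rho_\sigma(u)>0$ if and only if $\liminf_{\lambda\to\infty,\,v\to u}q(\lambda v)/\lambda^2>0$.*

The proof is in Appendix A. By (3), $-\log R_\sigma$ is asymptotically 2-homogeneous even when the network has no homogeneity at all. By (c), the margin is nontrivial exactly when some open cone of weights separates the data with outputs that grow at least quadratically.

We are led to the problem
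$$\text{maximize }\rho_\sigma(u)\quad\text{subject to}\quad\|u\|=1.\tag{4}$$
A unit vector $u$ is a *KKT direction* if $\rho_\sigma(u)>0$ and
$$u=\sum_s\lambda_s(u-v_s),\qquad\lambda_s\ge0,\tag{5}$$
for finitely many points $(v_s,t_s)\in\mathcal K$ nearest to $(u,0)$. This is the first-order condition for (4) with Clarke subgradients. In case (a), the $v_s$ are nearest misclassifying networks, and they play the role of support vectors.

### 2.3 Convergence of the algorithm

Let $\mathcal E$ be the event that, for some $c>0$, the iterates satisfying $\rho_\sigma(w_k)\ge c\|w_k\|$ have unbounded norm. By (3), this says that $R_\sigma(w_k)\le e^{-c'\|w_k\|^2}$ along a divergent subsequence, for some $c'>0$. Let $T_k=\sum_{l<k}\eta_l$.

**Theorem 1.** *Assume (A) and let $\sigma>0$. Almost surely on $\mathcal E$:*

*(a) $\|w_k\|\to\infty$, the normalized margin $\rho_\sigma(w_k)/\|w_k\|$ has a positive limit, and every limit point of $w_k/\|w_k\|$ is a KKT direction.*

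*(b) If the model is semialgebraic, then $w_k/\|w_k\|$ converges.*

*(c) $\rho_\sigma(w_k)\sim\sigma\sqrt{2\log T_k}$ and $R_\sigma(w_k)=T_k^{-1+o(1)}$.*

*Furthermore, for each $c>0$ there is a constant $C_c$, independent of $(\bar\eta_k)$, with the following property. If $\rho_\sigma(w_K)\ge c\|w_K\|$ at a stopping time $K$, then $\mathcal E$ has conditional probability at least $1-C_c/\|w_K\|$.*

The last statement shows that one good iterate is enough. Part (c) gives $\|w_k\|^2=O(\log k)$. Hence the cap in (1) is eventually inactive for the usual schedules $\bar\eta_k\propto k^{-\alpha}$ with $0<\alpha\le1$.

The proof is in Appendix B. Estimate (3) controls the values of the loss, whereas the algorithm uses its gradients. We bridge this gap with the convexity of $\frac12\|w\|^2+\sigma^2\log R_\sigma(w)$, which holds for every model. It turns closeness of values into closeness of trajectories, without any smoothness of the network.

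### 2.4 Extensions

**Several classes.** Theorem 1 holds for the multiclass cross-entropy. In (2), $q$ is then the smallest gap between a correct logit and an incorrect one.

**Layer-dependent noise.** Theorem 1 also holds if each step draws its covariance uniformly from a finite list of positive definite matrices. This covers the layer-wise scheme of Orvieto et al. (2023), provided the unselected layers receive noise of some positive variance, however small. Both extensions are proved in Appendix E.

## 3 Homogeneous networks

A bias-free ReLU network with $M$ layers, fully connected or convolutional, is semialgebraic and $M$-homogeneous. All parts of Theorem 1 therefore apply to it.

### 3.1 Two layers

Let $M=2$. Suppose $q(w)>0$ and the $q_i$ are $C^2$ near $w$. For small $\sigma$, a minimizer of $\|w-v\|^2+2\sigma^2q_i(v)_+$ lies within $O(\sigma)$ of $w$, so it satisfies $v=w-\sigma^2\nabla q_i(v)$. Taylor's formula then gives
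$$\frac{\rho_\sigma(w)^2}{2\sigma^2}=\min_i\Big\{q_i(w)-\frac{\sigma^2}2\|\nabla q_i(w)\|^2\Big\}+O(\sigma^4).$$
The minimum on the right is the objective conjectured in Appendix B of Orvieto et al. (2023). Their objective is thus correct to order $\sigma^2$, and the exact one is the Moreau envelope in (2).

### 3.2 Deeper networks

For $M\ge3$ the limit problem does not involve $\sigma$, and the second-order expansion misses it. Indeed, the surrogate
$$R^{(\mathrm{eff})}_\sigma=R+\frac{\sigma^2}{2n}\sum_i\ell''(q_i)\|\nabla q_i\|^2$$
is within a polynomial factor of $R$, because $0\le\ell''\le\ell$. Along a separating ray $\lambda u$, it decays with exponent $\lambda^Mq(u)$. The true objective $R_\sigma$ decays with the much smaller exponent $\lambda^2\rho(u)^2/(2\sigma^2)$.

**The all-layer margin.** Consider a fully connected network with weights $W_1,\dots,W_M$ and one example. Add $\delta_l\|h_{l-1}\|$ to the output of the $l$-th linear layer, where $h_{l-1}$ is the already perturbed input of that layer. The all-layer margin is the least value of $(\sum_l\|\delta_l\|^2)^{1/2}$ that causes an error (Wei and Ma, 2020, Section 3).

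Its minimum over the training set equals $\rho(w)$. A weight perturbation $\Delta_l$ has the same effect as $\delta_l=\Delta_lh_{l-1}/\|h_{l-1}\|$, whose norm is at most $\|\Delta_l\|_F$. Conversely, $\delta_l$ is realized by $\Delta_l=\delta_lh_{l-1}^\top/\|h_{l-1}\|$, which has the same norm. If $h_{l-1}=0$, take both to be zero.

Wei and Ma bound the test error by a *sum* of layer complexities divided by $\sqrt n$ times this margin, up to logarithmic factors and lower-order terms. Bounds based on the output margin involve a *product* of layer norms. Noise injection therefore converges to a KKT point of the margin that appears in their bound. Theorem 1(c) also gives the asymptotic value of this margin, which is otherwise hard to compute.

### 3.3 Arbitrarily small noise suffices

For $M\ge2$ and any $\sigma$, Theorem 1 applies with high probability if we start from a large multiple of any separating network. For small $\sigma$, no rescaling is needed.

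**Theorem 2.** *Assume (A) and let the model be $M$-homogeneous with $M\ge2$. Suppose that every noiseless Clarke gradient flow $\dot w\in-\partial R(w)$ from $w_0$ reaches $R<(\log2)/n$. This holds in particular if $R(w_0)<(\log 2)/n$. Then there is $\sigma_0>0$ such that, for every $\sigma\in(0,\sigma_0]$, we have $\mathbb P(\mathcal E)\to1$ as $\sup_k\bar\eta_k\to0$.*

The proof is in Appendix C. The threshold $(\log2)/n$ is the one used by Lyu and Li (2020) and Ji and Telgarsky (2020). For $M\ge3$, the same initialization thus leads to a KKT point of $q$ without noise, and to a KKT point of $\rho$ with arbitrarily small noise.

## 4 Deep linear networks

We now solve (5) completely for $\Phi_i(w)=W_M\cdots W_1x_i$, with $M\ge3$, scalar output and arbitrary widths. Assume that a hyperplane through the origin strictly separates the data. Define the angular margin and its maximizer $\beta_\ast$ by
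$$\mu=\max_{\|\beta\|=1}\min_i\frac{y_i\langle\beta,x_i\rangle}{\|x_i\|}.$$

**Theorem 3.** *Every KKT direction is a global maximizer of (4), with value $\rho_\ast=(\mu^{-2}+M-1)^{-1/2}$. It has the form*
$$W_1=\frac{\rho_\ast}{\mu}\,e_1\beta_\ast^\top,\qquad W_l=\rho_\ast e_le_{l-1}^\top\quad(2\le l\le M),$$
*for some unit vectors $e_l$ with $e_M=1$. Hence, almost surely on $\mathcal E$, the predictor $W_M\cdots W_1$ produced by (1) converges in direction to $\beta_\ast^\top$.*

By contrast, noiseless gradient flow started at $R(w_0)<(\log2)/n$ converges to the maximum-margin predictor of the *unnormalized* data (Ji and Telgarsky, 2020, Section 4.2). The limits $\sigma\to0$ and $k\to\infty$ therefore do not commute, and the effect on the test error can be large.

**Corollary 1.** *For every $N\ge4$ there is a distribution on $\mathbb R^{N+2}\times\{-1,1\}$ such that, for every $n\le N/2$, the following holds with probability $1-2^{1-n}$ over the sample. From any $w_0$ with $R(w_0)<(\log2)/n$, the limit of noiseless gradient flow has test error at least $1/4$. For every $\sigma>0$, the limit of (1) has test error zero almost surely on $\mathcal E$.*

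By Theorem 2, $\mathcal E$ has probability close to one from the same $w_0$ when the noise and the steps are small. Ten examples then suffice with noise, while more than $N/2$ are needed without it. In this linear example one could also normalize the inputs by hand; the noise has that effect automatically. Both results are proved in Appendix D.

**The conjectured Jacobian penalty.** Orvieto et al. (2023, Section 2.2) conjectured that, for homogeneous models, the weights diverge in the direction of a minimizer of $\|\mathrm D\Phi(w)\|_F^2$ subject to $q(w)\ge1$. Theorems 1 and 2 confirm divergence in direction, but the direction is not the conjectured one.

To see this, take hidden widths equal to one, $x_1=(1,0)$, $x_2=(0,2)$ and $y_1=y_2=1$. Then
$$\|\mathrm D\Phi\|_F^2=5(W_M\cdots W_2)^2+(\Phi_1^2+\Phi_2^2)\sum_{l\ge2}W_l^{-2}.$$
A constrained minimizer has $\Phi_1=\Phi_2=1$, so its predictor is proportional to $(2,1)$. Theorem 3 gives a predictor proportional to $(1,1)$.

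## 5 Conclusion

In classification with deep homogeneous networks, noise injection replaces the output margin by the distance to the nearest misclassifying network. This happens at every positive noise level, and it is a special case of a convergence theorem for general architectures.

The results are asymptotic and hold at fixed width. The weight norm grows like $\sqrt{\log T_k}$, and the regime may begin late when $\sigma$ is small or $m$ is large. For nonlinear networks we prove stationarity and not global optimality. Three questions remain open: (a) convergence of the direction beyond semialgebraic models, (b) layer-wise noise with exactly zero variance on the other layers, and (c) finite-time bounds that are uniform in the width.

## A Proof of the equivalence

Constants $C$ may change from line to line. They may depend on the model, the data, $\sigma$ and $A$, but not on $w$ or $(\bar\eta_k)$. We use the elementary bounds
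$$\tfrac12e^{-t_+}\le\ell(t)\le(1+|t|)e^{-t_+},\qquad \ell'(t)^2\le\ell(t),\qquad \tfrac1n\ell(q)\le R\le\ell(q).$$
Put $\Psi=-\sigma^2\log R_\sigma$, which is a smooth function.

### A.1 Estimates on the smoothed loss

**Lemma 1.** *For all $w$:*

*(a) $\big|\log R_\sigma(w)+d_\sigma(w)^2/(2\sigma^2)\big|\le C\log(2+\|w\|)$. In the resulting lower bound on $R_\sigma$, the constant is uniform over $\sigma\in(0,1]$.*

*(b) The function $\frac12\|w\|^2-\Psi(w)$ is convex, and $\|\nabla\Psi(w)\|\le C(1+\|w\|)$.*

*(c) $\mathbb E\|\nabla R_B(w+\sigma\varepsilon)\|^2\le CR_\sigma(w)(1+\|w\|)^{2\kappa}$.*

*Proof.* (a) Let $E=d_\sigma(w)^2/(2\sigma^2)$, let $v^\ast$ attain the minimum in (2), and put $z^\ast=(v^\ast-w)/\sigma$. Comparing with $v=0$ gives $d_\sigma(w)\le\|w\|+C$, so $\|v^\ast\|\le2\|w\|+C$.

Set $b=(2+\|w\|)^{-\kappa}$. By (A), $q(w+\sigma\varepsilon)_+\le q(v^\ast)_++C$ whenever $\|\varepsilon-z^\ast\|\le b$. By symmetry of the ball,
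$$\mathbb P(\|\varepsilon-z^\ast\|\le b)=e^{-\|z^\ast\|^2/2}\,\mathbb E\big[\cosh\langle z^\ast,\varepsilon\rangle\,\mathbf 1_{\|\varepsilon\|\le b}\big]\ge C^{-1}b^me^{-\|z^\ast\|^2/2}.$$
Hence $R_\sigma(w)\ge C^{-1}b^me^{-E}$. All constants so far are uniform over $\sigma\le1$.

For the upper bound, let $\theta=1/(1+E)$. For every $z$, the quantity $q(w+\sigma z)_++\|z\|^2/2$ is at least $E$ and at least $\|z\|^2/2$. It is therefore at least
$$(1-\theta)E+\theta\|z\|^2/2\ \ge\ E-1+\theta\|z\|^2/2.$$
Integrating,
$$R_\sigma(w)\le e^{1-E}\,\theta^{-m/2}\,\mathbb E\big[1+|q(w+\sigma\varepsilon/\sqrt\theta)|\big].$$
The last two factors grow at most polynomially in $\|w\|$.

(b) The function $e^{\|w\|^2/(2\sigma^2)}R_\sigma(w)$ is the integral of $e^{\langle w,v\rangle/\sigma^2}$ against a positive measure in $v$, so it is log-convex. By (a), the convex function $\frac12\|w\|^2-\Psi$ is bounded in absolute value by $C(1+\|w\|)^2$. Its gradient therefore grows at most linearly.

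(c) By Jensen's inequality and $\ell'^2\le\ell$, we have $\mathbb E_B\|\nabla R_B(v)\|^2\le CR(v)(1+\|v\|)^{2\kappa}$. Take $v=w+\sigma\varepsilon$ and a constant $b\ge1$. The event $\|\varepsilon\|\le b(1+\|w\|)$ contributes at most $CR_\sigma(w)(1+\|w\|)^{2\kappa}$.

On the complement, the integrand is bounded by a polynomial in $\|\varepsilon\|$, so it contributes at most $Ce^{-b^2(1+\|w\|)^2/4}$. By (a), this is at most $CR_\sigma(w)$ once $b$ is large enough. ∎

### A.2 Proof of Proposition 1

Let $D=\operatorname{dist}(\cdot,\mathcal C)$. For each $z\in\mathbb R^{m+1}$, the function $\lambda\mapsto D(\lambda z)/\lambda$ is definable and bounded on $[1,\infty)$. It is thus eventually monotone, and has a limit $D_\infty(z)$. The function $D_\infty$ is definable. The rescaled functions are 1-Lipschitz in $z$, so $D_\infty$ is 1-Lipschitz and the convergence is uniform on compact sets.

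The zero set of $D_\infty$ is $\mathcal K$, which gives $D_\infty\le\operatorname{dist}(\cdot,\mathcal K)$. Conversely, let $z_\lambda\in\mathcal C$ be nearest to $\lambda z$. The points $z_\lambda/\lambda$ are bounded, and any limit point lies in $\mathcal K$ at distance $D_\infty(z)$ from $z$. Thus $D_\infty=\operatorname{dist}(\cdot,\mathcal K)$.

Put $H=\rho_\sigma^2/2$. Uniform convergence and Lemma 1(a) give
$$\omega(r):=\sup_{s\ge r}\ s^{-2}\sup_{\|w\|\le s}|\Psi(w)-H(w)|\longrightarrow0\qquad(r\to\infty),\tag{6}$$
which proves (3). For a semialgebraic model, $s^{-2}\sup_{\|w\|\le s}|d_\sigma^2-\rho_\sigma^2|$ is a semialgebraic function of $s$ that tends to zero. In that case $\omega(r)=O(r^{-\alpha})$ for some $\alpha>0$.

(a) We have $\lambda(v,t)\in\mathcal C$ if and only if $2\sigma^2\lambda^{M-2}q(v)\le t^2$. This holds for all $\lambda$ when $q(v)\le0$. If it holds along $(v_j,t_j)\to(v,t)$ with $\lambda_j\to\infty$, then $q(v)\le0$.

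(b) Here $\mathcal C$ is a closed cone, so $\mathcal K=\mathcal C$.

(c) Since the limit in (2) exists, $\rho_\sigma(u)=0$ if and only if there are $\lambda_j\to\infty$ and $v_j\to u$ with $q(\lambda_jv_j)_+/\lambda_j^2\to0$. ∎

## B Proof of Theorem 1

### B.1 The limiting flow

The function
$$f(w)=\tfrac12\|w\|^2-H(w)=\max_{(v,t)\in\mathcal K}\big\{\langle v,w\rangle-\tfrac12(\|v\|^2+t^2)\big\}$$
is convex and 2-homogeneous. Write $\partial H(w)=w-\partial f(w)$. Locally, the maximum can be restricted to a compact set. Hence $\partial H(w)$ is the convex hull of the vectors $w-v$, over points $(v,t)\in\mathcal K$ nearest to $(w,0)$.

Every $p\in\partial H(w)$ satisfies $\|p\|\le\|w\|$ and, by homogeneity, $\langle p,w\rangle=2H(w)$. For a unit vector $u$, define the slope
$$s(u)=\min_{p\in\partial H(u)}\|p-2H(u)u\|.$$
Then $u$ is a KKT direction if and only if $H(u)>0$ and $s(u)=0$.

The slope $s(u)$ is the least norm of a Clarke subgradient at $u$ of the definable function $H(w)/\|w\|^2$. We use two published results in the following form.

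- **Sard's theorem** (Bolte et al., 2007b). The set of critical values $\{H(u):\|u\|=1,\ s(u)=0\}$ is finite.
- **Łojasiewicz's inequality** (Bolte et al., 2007a,b), combined with compactness of the sphere. If $H$ is semialgebraic and $H_\ast\in\mathbb R$, there are $c_0>0$ and $\theta\in(0,1)$ such that $s(u)\ge c_0|H(u)-H_\ast|^{1-\theta}$ whenever $H(u)$ is close enough to $H_\ast$.

Since $f$ is finite and convex, the inclusion $\dot y\in-\partial f(y)$ has a unique Lipschitz solution from each $w$, and it depends continuously on $w$. The chain rule holds almost everywhere along Lipschitz curves, with any choice of subgradient (Brézis, 1973, Chapter III).

Put $S_tw=e^ty(t)$. Because $\partial f$ is 1-homogeneous, $x(t)=S_tw$ solves $\dot x\in\partial H(x)$, and $S_t$ is 1-homogeneous. The function $H$ is nondecreasing along this flow.

For a unit vector $u$, let $U_tu=S_tu/\|S_tu\|$. Then $\dot U=p-2H(U)U$ for some $p\in\partial H(U)$. So, for almost every $t$,
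$$\frac{d}{dt}\log\|S_tu\|=2H(U),\qquad \frac d{dt}H(U)=\|\dot U\|^2,\qquad\|\dot U\|\ge s(U).\tag{7}$$
The gain $G(u)=H(U_1u)-H(u)$ is therefore continuous and nonnegative, and it vanishes only where $s(u)=0$. By Cauchy–Schwarz,
$$\sup_{0\le t\le1}\|U_tu-u\|\le\sqrt{G(u)}.\tag{8}$$

### B.2 The iterates follow the flow

Let $\gamma_k=\eta_kR_\sigma(w_k)/\sigma^2$. The stochastic gradient in (1) is unbiased for $\nabla R_\sigma(w_k)$, so
$$w_{k+1}=w_k+\gamma_k\nabla\Psi(w_k)+\xi_k,$$
where the $\xi_k$ are martingale differences for the natural filtration $(\mathcal F_k)$. Lemma 1(c), the cap on $\eta_k$, and the bound $R_\sigma(w)\le C(1+\|w\|)^{\kappa+1}$ give
$$\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le C\gamma_k,\qquad\gamma_k\le C,\qquad\gamma_k\le Ce^{-\Psi(w_k)/\sigma^2}.\tag{9}$$

**Lemma 2.** *Let $\delta(r)=C\,(r^{-1/2}+\omega(r))^{1/2}$ for a suitable constant $C$. For each $a>0$ there is $r_a$ with the following property. Let $K$ be a stopping time at which $r:=\|w_K\|\ge r_a$ and $H(w_K)\ge ar^2$. Put $\tau_k=\sum_{K\le l<k}\gamma_l$, and let $K'$ be the first $k$ with $\tau_k\ge1$. Then, with conditional probability at least $1-C/r$, the time $K'$ is finite and*
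$$\|w_k-S_{\min(\tau_k,1)}w_K\|\le\delta(r)\,r\qquad(K\le k\le K').$$

*Proof.* By (9), the conditional variances of the $\xi_l$ with $K\le l<K'$ sum to at most $C$. By Doob's inequality, all their partial sums have norm at most $\sqrt r$ with probability at least $1-C/r$. We work on this event.

Lemma 1(b) and the discrete Grönwall inequality give $\|w_k\|\le Cr$ for $K\le k\le K'$. On this ball, $R_\sigma$ and the step cap are bounded below. Since $\sum\bar\eta_k=\infty$, it follows that $K'<\infty$. By (7), $x(t)=S_tw_K$ also has norm at most $Cr$ for $t\le\tau_{K'}$.

Put $\zeta=r^{-1/2}+\omega(r)$. By (6), $|\Psi-H|\le C\zeta r^2$ on the ball containing all these points. We claim that if $k\le K'$ and $\gamma_l\le\zeta$ for all $K\le l<k$, then
$$\|w_k-x(\tau_k)\|\le C\sqrt\zeta\,r.\tag{10}$$

To see this, let $y$ be the piecewise linear curve with $y(0)=w_K$ and $\dot y=\nabla\Psi(w_l)$ on $(\tau_l,\tau_{l+1})$. On that interval,
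$$\|y(t)-w_l\|\le\sqrt r+C\zeta r\le C\zeta r.$$
Convexity of $\frac12\|\cdot\|^2-\Psi$ and of $f$ gives
$$\Psi(x)\le\Psi(w_l)+\langle\dot y,x-w_l\rangle+\tfrac12\|x-w_l\|^2,$$
$$H(w_l)\le H(x)+\langle\dot x,w_l-x\rangle+\tfrac12\|x-w_l\|^2.$$
Adding the two inequalities yields
$$\langle\dot y-\dot x,w_l-x\rangle\le\|w_l-x\|^2+C\zeta r^2.$$
Both velocities have norm at most $Cr$, so replacing $w_l$ by $y(t)$ costs another $C\zeta r^2$. Therefore
$$\tfrac12\tfrac d{dt}\|y-x\|^2\le\|y-x\|^2+C\zeta r^2.$$
Grönwall's inequality and $\|y(\tau_k)-w_k\|\le\sqrt r$ prove (10).

Now $H(x(t))\ge ar^2$ for all $t$. For $r_a$ large, (10) thus implies $\Psi(w_k)\ge ar^2/2$, and (9) gives $\gamma_k\le r^{-1/2}\le\zeta$. By induction, (10) holds up to $K'$. Finally, $\tau_{K'}\le1+\zeta$, so replacing $\tau_{K'}$ by $1$ costs at most $C\zeta r$. ∎

### B.3 End of the proof

**The margin persists.** Fix $c>0$. By Sard's theorem, choose $0<a<b<c^2/2$ such that $[a,b]$ contains no critical value. By compactness, $G\ge g>0$ on the unit vectors with $a\le H\le b$. Choose $\bar r\ge r_a$ so large that
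$$2\delta(\bar r)\le\min(g,\,b-a),\qquad\delta(\bar r)\le e^{2a}-e^a.$$

Suppose that $\rho_\sigma(w_K)\ge c\|w_K\|$ and $\|w_K\|\ge\bar r$. Apply Lemma 2 on successive blocks, with $K_0=K$ and $K_{j+1}=K_j'$. Write $w_{K_j}=r_ju_j$ with $\|u_j\|=1$, and put $\delta_j=\delta(r_j)$.

Assume that $r_j\ge\bar r$, that $H(u_j)\ge a$, and that the conclusion of Lemma 2 holds in block $j$. Using (7) and the fact that $H$ is 1-Lipschitz on the unit ball, we get
$$r_{j+1}\ge e^ar_j,\qquad\|u_{j+1}-U_1u_j\|\le2\delta_j,\qquad H(u_{j+1})\ge H(u_j)+G(u_j)-2\delta_j.\tag{11}$$
If $H(u_j)\le b$, the gain covers the error $2\delta_j$. If $H(u_j)>b$, the error is at most $b-a$. In both cases $H(u_{j+1})\ge a$, and the induction continues.

Hence all blocks succeed, except on an event of conditional probability at most $\sum_jCe^{-aj}/r_0\le C_c/r_0$. When they all succeed, $\mathcal E$ occurs. Taking $C_c\ge\bar r$ proves the last assertion of the theorem.

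It now suffices to prove (a)–(c) when all blocks succeed. Indeed, let $K$ be the first time at which $\rho_\sigma(w_k)\ge c\|w_k\|$ and $\|w_k\|\ge r$. The probability that $K$ is finite and one of (a)–(c) fails is then at most $C_c/r$. Let $r\to\infty$ and take a union over rational $c$.

**Part (a).** Suppose that $\liminf H(u_j)<\limsup H(u_j)$. Choose an interval $[a',b']$ with $a'<b'$, strictly between these values and free of critical values. Since $\delta_j\to0$, the argument after (11) shows that, for large $j$, $H(u_j)\ge a'$ implies $H(u_{j+1})\ge a'$. This is a contradiction.

Thus $H(u_j)\to H_\ast\ge a$, and (11) gives $G(u_j)\to0$. Every limit point of $(u_j)$ is therefore a KKT direction. By (8) and Lemma 2, all normalized iterates in block $j$ lie within $\sqrt{G(u_j)}+2\delta_j\to0$ of $u_j$. Their norms are at least $(1-\delta_j)r_j\to\infty$. This proves (a).

**Part (b).** In the semialgebraic case, $\delta(r)$ decays like a power of $r$, so $\delta_j$ decays geometrically. Define
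$$\psi(h)=\frac{\operatorname{sign}(h-H_\ast)\,|h-H_\ast|^\theta}{c_0\theta}.$$
Take $j$ large and consider the curve $U_tu_j$ for $0\le t\le1$. By (7) and Łojasiewicz's inequality, $\frac d{dt}\psi(H(U))\ge\|\dot U\|$ wherever $H(U)\ne H_\ast$. The remaining times form an interval on which $U$ is constant. Hence
$$\|U_1u_j-u_j\|\le\psi(H(U_1u_j))-\psi(H(u_j)).$$
The function $\psi$ is $\theta$-Hölder, so (11) gives
$$\|u_{j+1}-u_j\|\le\psi(H(u_{j+1}))-\psi(H(u_j))+C\delta_j^\theta.$$
The first two terms telescope and the last is summable. So $u_j$ converges, and hence so does $w_k/\|w_k\|$.

**Part (c).** Let $\tau_k=\sum_{K\le l<k}\gamma_l$ and $F_k=-\log R_\sigma(w_k)$. By (3), $F_k\sim H_\ast\|w_k\|^2/\sigma^2$, and by (9), $\gamma_k\to0$. For $K_j\le k\le K_{j+1}$, (7) and Lemma 2 give
$$\log\|w_k\|=\log r_j+2H_\ast(\tau_k-\tau_{K_j})+o(1).\tag{12}$$
Together with (11), this yields $\max_{l\le k}F_l\sim F_k$ and $\tau_k=O(\log\|w_k\|)$. Since
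$$T_k=T_K+\sigma^2\sum_{K\le l<k}\gamma_le^{F_l},$$
we obtain $\log T_k\le(1+o(1))F_k$.

For the reverse inequality, fix $t\in(0,1)$. For large $k$, the indices $l<k$ with $\tau_l\ge\tau_k-t$ satisfy $\sum\gamma_l\ge t/2$. By (12), they also satisfy $F_l\ge(e^{-4H_\ast t}-o(1))F_k$. Letting $t\to0$ gives
$$\log T_k\sim F_k\sim\frac{\rho_\sigma(w_k)^2}{2\sigma^2}.\qquad∎$$

## C Proof of Theorem 2

For $\sigma\ge0$, let $F_\sigma=-\log R_\sigma$, with $R_0=R$. Let $J_\sigma(w)$ be the derivative of $F_\sigma(\lambda w)$ at $\lambda=1$.

We first study the smooth flow $\dot w=-\nabla R_\sigma(w)$ for $0<\sigma\le1$. It exists for all times, because $\|w(t)-w(0)\|^2\le tR_\sigma(w(0))$. With $r=\|w\|$, we have
$$\tfrac d{dt}\log r=R_\sigma J_\sigma/r^2,\qquad \tfrac d{dt}F_\sigma=R_\sigma\|\nabla F_\sigma\|^2.$$
While $J_\sigma>0$, the norm increases, and Cauchy–Schwarz gives
$$\frac{dF_\sigma}{d\log r}\ge J_\sigma.\tag{13}$$
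If $J_\sigma$ stays above a positive constant, then $r$ cannot remain bounded.

**Step 1: a threshold that is uniform in $\sigma$.** Let $\varphi_\sigma$ be the density of $\sigma\varepsilon$. By homogeneity and a change of variables,
$$R_\sigma(\lambda w)=\frac{\lambda^m}n\sum_i\int\ell(\lambda^Mq_i(v))\,\varphi_\sigma(\lambda(v-w))\,dv.$$
Let $\nu$ be the probability law of $(i,v)$ with density proportional to $\ell(q_i(v))\varphi_\sigma(v-w)$. Differentiating at $\lambda=1$ gives
$$J_\sigma(w)=\mathbb E_\nu\left[\frac{\|v-w\|^2}{\sigma^2}+M\,\frac{q_i(v)\,|\ell'(q_i(v))|}{\ell(q_i(v))}\right]-m.$$

For all $t$, we have $t|\ell'(t)|/\ell(t)\ge t_+-1$. For $t\ge0$ this follows from $|\ell'|/\ell\ge1/(1+e^{-t})$, and for $t<0$ it follows from $\ell(t)\ge|t|$. Since $M\ge2$, we get $J_\sigma\ge d_\sigma^2/\sigma^2-m-M$. By Lemma 1(a), there is $C_1>0$, independent of $\sigma\le1$, such that
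$$J_\sigma\ge2F_\sigma-C_1\log r\qquad(r\ge2).$$

Put $P=F_\sigma-\frac{C_1}2\log r-\frac{C_1}4$. While $r\ge2$ and $P>0$, we have $J_\sigma\ge C_1/2$, and (13) gives $dP/d\log r\ge2P$. So once the flow enters this region, it stays there, $r\to\infty$, and $P/r^2$ is nondecreasing. By (3), it then satisfies
$$\|w(t)\|\to\infty,\qquad\liminf_{t\to\infty}\frac{\rho_\sigma(w(t))}{\|w(t)\|}>0.\tag{14}$$

**Step 2: reaching the threshold.** Fix $r_0\ge2$ and levels $0<a_1<a_2<(\log2)/n$. We show that, for small $\sigma$, (14) holds from every point with $\|w\|\le r_0$ and $R_\sigma(w)\le a_1$.

On $\{R\le a_2\}$, every $q_i$ is at least $\ell^{-1}(nR)>0$. Also $|\ell'|/\ell\ge1/2$ on $[0,\infty)$. Therefore
$$J_0=M\,\frac{\sum_iq_i|\ell'(q_i)|}{\sum_i\ell(q_i)}\ge\ell^{-1}(nR)\ge2c_1F_0$$
for some $c_1>0$. The last inequality holds because $\ell^{-1}(nR)/\log(1/R)$ is continuous and positive on $(0,a_2]$ and tends to $1$ at $0$.

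Choose $r_1>r_0$ such that
$$(r_1/r_0)^{c_1}\log(1/a_1)>\tfrac{C_1}2\log r_1+\tfrac{C_1}4.$$
With $v=w+\sigma\varepsilon$, we have
$$R_\sigma(w)J_\sigma(w)=\mathbb E[R(v)J_0(v)]+\sigma\,\mathbb E\langle\nabla R(v),\varepsilon\rangle.$$
Since $J_0$ is continuous, $J_\sigma\to J_0$ and $F_\sigma\to F_0$ uniformly on the ball of radius $r_1$ as $\sigma\to0$.

For small $\sigma$, it follows that $J_\sigma\ge c_1F_\sigma$ on $\{\|w\|\le r_1,\ R_\sigma\le a_1\}$. By (13), the flow reaches radius $r_1$ with $F_\sigma\ge(r_1/r_0)^{c_1}\log(1/a_1)$. At that point $P>0$, and Step 1 applies.

**Step 3: starting from $w_0$.** Suppose that (14) fails from $w_0$ along a sequence $\sigma_j\to0$. The corresponding flows are bounded and equi-Lipschitz on compact time intervals, so a subsequence converges locally uniformly.

Uniformly on bounded sets, $\nabla R_\sigma(w)$ lies within $o(1)$ of the convex hull of the sets $\partial R(v)$ with $\|v-w\|\le\sqrt\sigma$. The map $\partial R$ is upper semicontinuous with compact convex values. By the convergence theorem for differential inclusions (Aubin and Cellina, 1984, Section 1.4), the limit curve solves $\dot w\in-\partial R(w)$.

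By hypothesis, this curve has $R<(\log2)/n$ at some time. At that time, for suitable $r_0$ and $a_1$, the flows with large $j$ satisfy the conditions of Step 2. This is a contradiction, so (14) holds for all $\sigma\le\sigma_0$.

**Step 4: the stochastic iterates.** Fix $\sigma\le\sigma_0$ and a constant $c>0$ below the lower limit in (14). The field $\nabla R_\sigma$ is smooth, and the gradient noise has locally bounded variance. On any bounded set, the step cap is inactive once $\sup_k\bar\eta_k$ is small.

Fix a large $t$, and let $K$ be the first index with $\sum_{l<K}\bar\eta_l\ge t$. Doob's and Grönwall's inequalities give $w_K\to w(t)$ in probability as $\sup_k\bar\eta_k\to0$. The last assertion of Theorem 1 then yields
$$\liminf\mathbb P(\mathcal E)\ge1-C_c/\|w(t)\|.$$
Letting $t\to\infty$ completes the proof. ∎

## D Appendix for Section 4 (deep linear networks)

### D.1 Proof of Theorem 3

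Rescale a KKT direction to a point $w$ with $\rho(w)=1$. By (5), $w=\sum_s\lambda_s(w-v_s)$, where $q(v_s)\le0$ and $\|w-v_s\|=1$.

**Each layer is optimal given the others.** The condition $\rho(w')\ge1$ means that $q_i(w'+\Delta)>0$ for all $i$ and all $\|\Delta\|<1$. This condition is convex in each layer separately.

Let $w'$ satisfy it and differ from $w$ in a single layer. Then $\|w+t(w'-w)-v_s\|\ge1$ for $t\in[0,1]$, with equality at $t=0$. Hence $\langle w-v_s,w'-w\rangle\ge0$. Summing with weights $\lambda_s$ gives $\langle w,w'-w\rangle\ge0$, that is,
$$\|w'\|^2\ge\|w\|^2+\|w'-w\|^2.\tag{15}$$

**Each layer has rank one.** The last layer is a nonzero row, so $W_M=s_Me_Me_{M-1}^\top$ with $e_M=1$ and $s_M>0$. Suppose that $W_{l+1}=s_{l+1}e_{l+1}e_l^\top$, and let $Q=2e_le_l^\top-I$.

The map $(W_{l+1},W_l)\mapsto(W_{l+1}Q,QW_l)$ is an isometry of weight space that preserves $\Phi$, and hence $\rho$. At $w$ it leaves $W_{l+1}$ unchanged. So (15) forces $QW_l=W_l$. Thus $W_l=s_le_le_{l-1}^\top$ for some unit vector $e_{l-1}$ and some $s_l>0$.

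**The margin of a rank-one network.** Let $z_i=y_ix_i/\|x_i\|$. For a separating network of the above form, we claim that $\rho$ equals
$$\bar\rho=\min\big\{s_1\min_i\langle e_0,z_i\rangle,\ s_2,\dots,s_M\big\}.$$
Setting a layer $l\ge2$ to zero, or subtracting $W_1z_iz_i^\top$ from $W_1$, shows that $\rho\le\bar\rho$.

Conversely, let $\|\Delta\|<\bar\rho$. Put $b_l=\|\Delta_l\|_F/\bar\rho$ and $\Sigma_l=\sum_{j\le l}b_j^2<1$. Let $h_l$ be the perturbed activation of layer $l$ on input $z_i$, and let $\phi_l$ be its angle with $e_l$. We show by induction that $h_l\ne0$, that $\phi_l$ is acute, and that $\sin^2\phi_l\le\Sigma_l$.

We use the following fact. If $t>0$ and $b<1$, a vector within distance $bt$ of $te_l$ is nonzero and makes an acute angle with $e_l$, of sine at most $b$. This settles $l=1$.

For $l\ge2$, the vector $h_l/\|h_{l-1}\|$ is within $b_ls_l$ of $s_l\cos\phi_{l-1}\,e_l$. Also $b_l^2<1-\Sigma_{l-1}\le\cos^2\phi_{l-1}$. Hence $\phi_l$ is acute and
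$$\sin^2\phi_l\le\frac{b_l^2}{1-\Sigma_{l-1}}=\frac{\Sigma_l-\Sigma_{l-1}}{1-\Sigma_{l-1}}\le\Sigma_l.$$
At $l=M$ this gives $h_M>0$, which proves the claim.

**Conclusion.** By the claim and (15), $s_l=1$ for $l\ge2$, and $s_1e_0$ is the vector $\beta$ of least norm with $\langle\beta,z_i\rangle\ge1$ for all $i$. That vector is $\beta_\ast/\mu$, so $\|w\|^2=\mu^{-2}+M-1$.

All KKT directions therefore have the same value. A global maximizer of (4) is a KKT direction, so all of them are global maximizers. Convergence follows from Theorem 1. ∎

### D.2 Proof of Corollary 1

Let $a,b,c_1,\dots,c_N$ be an orthonormal basis. Draw $y$ uniformly and set $x=yz$. With probability $1/2$, let $z=a$. Otherwise let $z=N(b-a+c_j)$, with $j$ uniform in $\{1,\dots,N\}$. The vector $a+2b$ separates this distribution.

With probability $1-2^{1-n}$, both types of point occur in the sample. Let $k$ be the number of distinct indices $j$ observed, so that $1\le k\le N/2$. Both limiting predictors solve a problem of the form
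$$\min\|\beta\|^2\quad\text{subject to}\quad\beta_a\ge1,\qquad\beta_b-\beta_a+\beta_{c_j}\ge t\ \text{ for all observed }j.$$
Without noise, $t=1/N$. With noise, $t=\sqrt3$ by Theorem 3.

For fixed $\beta_a\ge1$, the least cost is $\beta_a^2+(\beta_a+t)^2k/(k+1)$, which increases with $\beta_a$. The solution therefore has $\beta_a=1$, $\beta_b=(1+t)k/(k+1)$, and $\beta_{c_j}=0$ for unobserved $j$.

On a point with unobserved index, the sign of $y\langle\beta,x\rangle$ is the sign of
$$\beta_b-\beta_a=\frac{tk-1}{k+1}.$$
For $t=1/N$ this is negative, which gives test error $\frac12(1-k/N)\ge\frac14$. For $t=\sqrt3$ it is positive, which gives test error zero. ∎

## E Appendix for Section 2.4 (extensions)

Apart from the description of $\partial H$ by nearest points, Appendix B uses only Lemma 1(b,c), polynomial growth of the loss, estimate (6), and four properties of $H$. These are that $H$ is definable, $H$ is 2-homogeneous, $\sqrt{2H}$ is 1-Lipschitz, and $\frac12\|w\|^2-H$ is convex. Part (b) also needs $H$ to be semialgebraic and $\omega$ to decay like a power.

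**Several classes.** The cross-entropy of example $i$ is $\ell(\tilde q_i)$, where
$$\tilde q_i=-\log\sum_{c\ne y_i}e^{-(\Phi_{iy_i}-\Phi_{ic})}.$$
Lemma 1 applies to the $\tilde q_i$, since its proof does not use definability. Each $\tilde q_i$ differs from $\min_{c\ne y_i}(\Phi_{iy_i}-\Phi_{ic})$ by a bounded amount. Using this minimum in (2) changes $d_\sigma^2$ by $O(1)$. So (6) holds, with a power rate when $\Phi$ is semialgebraic.

**Layer-dependent noise.** Let the covariances be $\Gamma_1,\dots,\Gamma_p$, and let $\sigma^2>0$ be their smallest eigenvalue. Replace (2) by
$$d_\sigma(w)^2=\sigma^2\min_l\min_v\big\{(w-v)^\top\Gamma_l^{-1}(w-v)+2q(v)_+\big\}.$$
A linear change of variables reduces each component to isotropic noise. This gives Lemma 1(a,c) and (6) for component $l$, with a limit $H_l$. These estimates pass to the finite mixture with $H=\min_lH_l$.

Since $\sigma^2\Gamma_l^{-1}\preceq I$, each $H_l$ has the four properties above, and so does their minimum. For the same reason, each smoothed loss multiplied by $e^{\|w\|^2/(2\sigma^2)}$ is log-convex. Sums of log-convex functions are log-convex, which gives Lemma 1(b). Theorem 1 follows, with the KKT condition written as $2H(u)u\in\partial H(u)$. ∎
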